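# Concentration of heritable arrival dates under a shared soft disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Iwasa–Levin and Bertacchi–Zucca–Ambrosini, early individuals gain from competition, of strength $a>0$, but survive a randomly timed disturbance only with probability $p\in(0,1)$. The evolutionarily stable strategy (ESS) spreads arrivals over a whole period. We study what natural selection produces when dates are inherited and, independently each year, one disturbance strikes the entire population.

Our main result concerns $N$ admissible dates, where each gap between consecutive dates is struck with probability at least a fixed negative power of $N$. For almost every initial state, all but a vanishing fraction of the population arrives on only $N^{o(1)}$ dates in a typical year. This holds for all $a$ if individuals sharing a date arrive in random order, and for $a(2-p)<4$ with the original rule for ties.

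A weaker, power-law concentration holds for all parameters and all initial distributions, including continuous ones. At each fixed resolution it persists under sufficiently weak mutation and genetic drift.

Finally, with finitely many dates, all initially present, and the original rule for ties, the arrivals pooled over the years converge almost surely to an explicit law. Its fine-calendar limit differs from the ESS. Below an explicit competition threshold, stronger disturbances lower its long-run fitness, whereas they raise the fitness of the ESS.

## 1. Introduction

A migratory bird that reaches its breeding site early meets few competitors, but it may be killed by a late frost. Iwasa and Levin [7] modelled this conflict as a game and found that equilibrium often requires arrivals to be spread over many days. Bertacchi, Zucca and Ambrosini [2] solved the game for *soft* disturbances, which spare a fraction $p$ of the individuals present. They proved that there is a unique ESS. It consists of a continuous flow of arrivals and, under strong competition, an atom at the first possible date. They also found that its fitness grows with the severity of the disturbance, and used this to discuss populations adapting to a new climate.

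These results describe an equilibrium for the fitness averaged over the date of the disturbance. A population, however, meets one realization of that date each year, and the next generation descends from the survivors. Does this process lead to the ESS? If it does not, what should an observer see in one year, and what in a record of many years?

We study these questions when offspring inherit the date of their parent. The two kinds of observation have different answers: in a typical year the population uses very few dates, while the long record can be widely spread. Our setting is distinct from bet-hedging, where a single genotype randomizes its date. Such a mixed strategy is the response to large-scale disturbances predicted in [7] and tested in [9].

Time averages in random environments have been studied extensively. Hofbauer and Imhof [4] relate those of the stochastic replicator equation to the equilibria of a modified game. Schreiber, Benaïm and Atchadé [12] treat discrete Lotka–Volterra systems with disturbances. Recent work covers two types subject to catastrophes [3] and Volterra–Lyapunov stable communities under white noise [10]. Our result on pooled arrivals belongs to this line, and its proof adapts arguments from [5, 6].

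Our main contribution concerns single years. Fluctuations are known to make communities uneven when every species has its own noise: see [8], and the Dirichlet stationary laws in [4]. Those results do not apply here. A single random date drives all $N$ types, and it separates two neighbouring types only about once in $N$ years. We know of no earlier concentration bound in this situation.

The idea is as follows. A disturbance leaves a step in the distribution of the survivors. If the population were widely spread, this step would be detectable at many scales, and it would reveal much about the date of the disturbance. But the information revealed is limited by the rate at which selection contracts volume in the state space, and we bound that rate independently of $N$. The relation between information and volume contraction is classical for random dynamical systems [1, 11]. We combine it with a balance between competition and disturbance at each scale.

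Section 2 defines the dynamics. Section 3 states the main entropy bound (Theorem 3.1), the bound for arbitrary initial distributions (Theorem 3.3) and the pooled law (Theorem 3.6). It then treats uniform disturbances and climate changes. Section 4 discusses the results and their limits, and Section 5 contains the proofs.

## 2. The model

Throughout, $a>0$ and $0<p<1$. We write
$$q=1-p,\qquad b=\log(1/p),\qquad \tau=b/q .$$
The disturbance dates $X_0,X_1,\dots$ are independent, with a density $f$ of compact support in $[0,\infty)$ and distribution function $G$.

Let arrivals follow a probability measure $\mu$ on $[0,\infty)$, and put $F_\mu(y)=\mu([0,y])$. As in [2], the fitness of an individual arriving at $y$, when the disturbance strikes at $x$, is
$$\psi_\mu(y|x)=p\exp\Big(-aF_\mu(y)+\big(b+aqF_\mu(x)\big)\mathbf 1_{\{y>x\}}\Big)\in[pe^{-a},1].$$
Since dates are inherited, the distribution in year $n$ obeys
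$$\mu_{n+1}=T_{X_n}\mu_n,\qquad T_x\mu(dy)=\frac{\psi_\mu(y|x)\,\mu(dy)}{\int\psi_\mu(z|x)\,\mu(dz)} .\tag{1}$$
We denote by $Z_n=\int\psi_{\mu_n}(z|X_n)\,\mu_n(dz)$ the mean fitness in year $n$.

In [2], an ESS is a measure supported on the maximizers of its expected fitness $\int\psi_\mu(y|x)f(x)\,dx$. By [2, Theorem 3.5] it is unique, and it has mass $\gamma\in[0,p)$ at $0$. The rest is absolutely continuous and starts at a date $x_c$, after which
$$a\lambda F'=(e^{-apF}-pe^{-aF})f .\tag{2}$$
Here $\lambda=\lambda(a,p)>0$ is the fitness of the ESS.

A *calendar* is a set of dates $y_1<\dots<y_N$, with $N\ge2$. Put
$$J_n=\#\{i:y_i\le X_n\},\qquad g_j=\mathbb P(J_n=j)\quad(0\le j\le N).$$
We assume that $g_{\min}=\min(g_1,\dots,g_{N-1})$ is positive. A state is a vector $m$ in the open simplex $\Delta=\{m: m_i>0,\ \sum_i m_i=1\}$, and we write $F_i=m_1+\dots+m_i$, with $F_0=0$. The state in year $n$ is $m(n)$.

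**Definition 2.1.** Suppose that $m(n)=m$ and $J_n=j$. In *Model 1*,
$$m_i(n+1)\propto m_ie^{-aF_i}\,\exp\big((b+aqF_j)\mathbf 1_{\{i>j\}}\big).$$
In *Model 2*,
$$m_i(n+1)\propto \Big(\int_{F_{i-1}}^{F_i}e^{-au}\,du\Big)\exp\big((b+aqF_j)\mathbf 1_{\{i>j\}}\big).$$

Model 1 is exactly (1) for measures supported on the calendar. It keeps the rule for ties of [2], under which an individual competes with everyone who shares its date.

In Model 2, individuals sharing a date arrive in random order. This model also follows from (1) when $\mu_0$ has no atoms and the disturbance can strike only at the boundaries of $N$ consecutive time slots. In that case $m_i$ is the mass of the $i$-th slot.

For a bounded sequence $(z_n)$, its upper time average is
$$\langle z_n\rangle=\limsup_{n\to\infty}\frac1n\sum_{k<n}z_k .$$

## 3. Main results

We measure the spread of a state by its entropy $H(m)=-\sum_im_i\log m_i$. A population spread evenly over a fixed fraction of the calendar has entropy $\log N-O(1)$.

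**Theorem 3.1.** *Consider Model 1 with $a(2-p)<4$, or Model 2 with any $a>0$. There is a constant $C=C(a,p)$ with the following property. For every calendar and Lebesgue-almost every $m(0)\in\Delta$, almost surely*
$$\big\langle H(m(n))\big\rangle\le C\sqrt D\,(\log D)^2,\qquad\text{where } D=2+\log_2(1/g_{\min}).$$

Call the date $y_i$ *busy* in year $n$ if $m_i(n)\ge\exp(-(\log N)^{2/3})$. Each year there are at most $\exp((\log N)^{2/3})=N^{o(1)}$ busy dates.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, let $N\to\infty$ with $g_{\min}\ge N^{-s}$ for a fixed $s$. For almost every initial state, almost surely, the fraction of the population arriving outside the busy dates has upper time average*
$$O\big((\log\log N)^2(\log N)^{-1/6}\big).$$

The next result has a weaker conclusion, but it applies to (1) with no restriction on the parameters or on the initial distribution. It also allows errors in the recursion.

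Divide $[0,\infty)$ into the *cells of level $l$*. These are the inverse images under $G$ of
$$[0,2^{-l}],\ (2^{-l},2\cdot2^{-l}],\ \dots,\ (1-2^{-l},1].$$
Each cell is an interval, and the disturbance falls in it with probability $2^{-l}$. For $N=2^j$ and $c>0$, put
$$\Sigma_{N,c}(\mu)=\sum_{I\text{ of level }j}\mu(I)\,\mathbf 1_{\{\mu(I)\le N^{c-1}\}} .$$
All but a fraction $\Sigma_{N,c}(\mu)$ of the population lies in at most $N^{1-c}$ of the $N$ cells. Let $d(\mu,\nu)$ be the supremum of $|\mu(I)-\nu(I)|$ over all intervals $I$.

**Theorem 3.3.** *Let $a>0$ and $p,\eta\in(0,1)$. There are $c\in(0,1)$, $j_0$ and positive numbers $(u_j)_{j\ge j_0}$, depending only on $a,p,\eta$, such that the following holds almost surely. If $N=2^j$ with $j\ge j_0$, then every sequence $(\mu_n)$ of probability measures with*
$$\big\langle d(\mu_{n+1},T_{X_n}\mu_n)\big\rangle\le u_j\tag{3}$$
*satisfies $\langle\Sigma_{N,c}(\mu_n)\rangle\le\eta$. In particular this holds for every solution of (1).*

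**Remark 3.4.** Suppose that each generation consists of $K$ individuals sampled independently from $T_{X_n}\mu_n$, each of which mutates to an arbitrary date with probability $v$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the distance in (3) has conditional mean at most $v+O(K^{-1/2})$. The strong law for bounded martingale differences then gives (3), provided that $K$ is large and $v$ is small, depending on $j$.

**Corollary 3.5.** *For every $\eta>0$ there is a weak neighbourhood of the ESS in which, almost surely, every solution of (1) spends an upper fraction of time at most $\eta$. In particular, almost surely no solution converges to the ESS.*

A regular pattern does appear when many years are pooled.

**Theorem 3.6.** *Consider Model 1, with any $a>0$ and any $m(0)\in\Delta$. Almost surely $\frac1n\sum_{k<n}m(k)$ converges to the probability vector $m^*$ with partial sums*
$$F_i^*=\Big[\Big(1+\frac\tau a\Big)\prod_{j=i}^{N-1}\frac1{1+qg_j}-\frac\tau a\Big]^+,\qquad 1\le i\le N.\tag{4}$$
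*Moreover, almost surely,*
$$\frac1n\sum_{k<n}\log Z_k\longrightarrow\Lambda=-a-bg_N+aq\sum_{j=1}^{N-1}g_jF_j^* .\tag{5}$$

We call $e^\Lambda$ the *long-run fitness*. It is the geometric mean over the years of the mean fitness of the population.

### 3.1 Uniformly distributed disturbances

Let $f$ be uniform on $[0,1]$ and let $y_i=(i-1)/(N-1)$. Consider Model 1 with $a(2-p)<4$. By (4),
$$m_i^*\le\frac{q+b/a}{N-1}\quad(i\ge2),\qquad m_1^*\to\gamma^*=\Big[\Big(1+\frac\tau a\Big)e^{-q}-\frac\tau a\Big]^+<1 .$$
Hence, for almost every initial state, almost surely,
$$H(m^*)\ge(1-\gamma^*-o(1))\log N,\qquad \big\langle H(m(n))\big\rangle=O\big(\sqrt{\log N}\,(\log\log N)^2\big).$$
No fixed set of $o(N)$ dates carries more than $\gamma^*+o(1)$ of the pooled arrivals. Yet in a typical year $N^{o(1)}$ dates carry almost all arrivals. The busy dates must therefore keep changing.

### 3.2 Climate changes

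A harsher climate corresponds to a smaller $p$. Theorem 3.6 holds from every state in $\Delta$, so it describes the long-run response of Model 1 to a permanent change of $p$. To compare it with the ESS, we let the calendar become fine.

**Proposition 3.7.** *Fix $a$ and $p$, and let $\max_{0\le j\le N}g_j\to0$. Then $\max_i|F_i^*-F^*(y_i)|\to0$ and $e^\Lambda\to\lambda^*(a,p)$, where*
$$F^*(y)=\Big[\Big(1+\frac\tau a\Big)e^{-q(1-G(y))}-\frac\tau a\Big]^+$$
*and, with $a^*(p)=\tau(e^q-1)$,*
$$\lambda^*(a,p)=\begin{cases}(1+a/\tau)^{-\tau}&\text{if }a\le a^*(p),\\ \exp\big(\tau p-(a+\tau)e^{-q}\big)&\text{if }a>a^*(p).\end{cases}$$
*The law $F^*$ is never the ESS. It has an atom at $0$ if and only if $a>a^*(p)$.*

*For each $a$, the function $p\mapsto\lambda^*(a,p)$ is strictly increasing on the nonempty interval $\{p:a\le a^*(p)\}$. It exceeds $e^{-a}$ on $(0,1)$ and tends to $e^{-a}$ at both endpoints.*

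The table compares these conclusions with those of [2].

| | ESS | Pooled law (Model 1) |
|---|---|---|
| Arrival density divided by $f$, during the arrival period | decreasing in time | increasing in time |
| Threshold in $a$ for an atom at $0$, when $p=0.1$ | about $6.9$ | about $3.7$ |
| Fitness as a function of $p$ | decreasing | maximal at an intermediate $p$ |
| Limit of the fitness as $p\to0$ | $1/(1+a)$ | $e^{-a}$ |

## 4. Discussion

When dates are inherited and the disturbance is shared, the smooth schedule of the ESS is not maintained from year to year. Selection gathers the population on few dates, which need not be adjacent. In the setting of Section 3.1, a broad schedule appears only after pooling. A long record of arrivals may therefore be a poor guide to what happens in any one season.

The prediction about climate also changes. In Model 1, on fine calendars and below the threshold $a^*$, a stronger disturbance lowers the long-run fitness even after selection has had unlimited time to act.

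The results have several limits.

- The concentration bounds are asymptotic in $N$. They give no useful numerical estimate for a season of realistic length.
- Theorem 3.1 excludes a null set of initial states. In Model 1 it also needs $a(2-p)<4$, since beyond that range the yearly map can fail to be invertible. For the remaining cases of (1) we have only Theorem 3.3.
- Theorem 3.6 and Proposition 3.7 use the rule for ties of [2], and they let time tend to infinity before refining the calendar. We do not claim them for Model 2 or for continuous initial distributions.
- Genotypes that randomize their date are outside the model.

We do not know whether the bound in Theorem 3.1 can be replaced by a constant independent of the calendar.

## 5. Proofs

We split each year into two steps. The *competition step* replaces $\mu$ by the probability measure $\tilde\mu\propto e^{-aF_\mu}\mu$. In Model 2 it replaces $m$ by $\tilde m$, where $\tilde m_i\propto\int_{F_{i-1}}^{F_i}e^{-au}du$. The *disturbance step* multiplies all the mass after the disturbance by a common factor and normalizes.

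Let an interval $I$ be the disjoint union of an earlier interval $I^-$ and a later interval $I^+$. Put
$$\rho_I(\mu)=\log\frac{\mu(I^+)}{\mu(I^-)},\qquad \kappa=\log\frac{a}{1-e^{-a}}>0 .$$
We use the same notation for blocks of consecutive dates in a calendar.

**Lemma 5.1.** *Suppose that $I^-$ and $I^+$ have positive mass. In (1), and in Model 2,*
$$\kappa\,\mu(I^+)\le\rho_I(\mu)-\rho_I(\tilde\mu)\le a .$$
*The disturbance step does not change $\rho_I$ unless the disturbance separates two dates of $I$.*

*Proof.* Let $m^\pm=\mu(I^\pm)$, and let $s$ be the mass of $I^-$ together with all earlier dates. Let $w^\pm$ be the masses of $I^\pm$ after competition and before normalization. Then
$$e^{-as}\le \frac{w^-}{m^-}\le1,\qquad e^{-a}\le\frac{w^+}{m^+}\le\frac1{m^+}\int_s^{s+m^+}e^{-au}\,du .$$
The last inequality is an equality in Model 2. In (1) it holds because $F_\mu(Q(u))\ge u$ for the quantile function $Q$ of $\mu$. By Jensen's inequality, its right-hand side is
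$$e^{-as}\int_0^1(e^{-au})^{m^+}du\le e^{-as-\kappa m^+}.$$
Taking the ratio of $w^-/m^-$ to $w^+/m^+$ gives both bounds. If the disturbance separates no two dates of $I$, it multiplies $I^-$ and $I^+$ by the same factor. ∎

We identify $\Delta$ with $\mathbb R^{N-1}$ through the coordinates $r_i=\log(m_{i+1}/m_i)$. This identification preserves null sets. Let $S_j$ be the yearly map in these coordinates when $J_n=j$. The constant in the next lemma does not depend on $N$.

**Lemma 5.2.** *Under the assumptions of Theorem 3.1, every $S_j$ is a diffeomorphism of $\mathbb R^{N-1}$ whose Jacobian determinant is at least $\delta\in(0,1)$, where*
$$\delta=\frac15\Big(1-\frac{a(2-p)}4\Big)^2\ \text{ in Model 1},\qquad \delta=p\,\frac{1-e^{-a}}a\ \text{ in Model 2}.$$

*Proof.* In both models the fitness per individual lies in $[pe^{-a},1]$. So $S_j$ changes each coordinate by at most $a+b$, and is therefore proper. By Hadamard's theorem, a proper local diffeomorphism of $\mathbb R^{N-1}$ is a diffeomorphism. It remains to bound the determinant.

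*Model 2.* The competition step sends $F_i$ to $\tilde F_i=\Theta(F_i)$, where $\Theta(u)=(1-e^{-au})/(1-e^{-a})$. The volume element is
$$dr_1\cdots dr_{N-1}=\frac{dF_1\cdots dF_{N-1}}{m_1\cdots m_N}.$$
Concavity of $\Theta$ gives $\tilde m_i\le\Theta'(F_{i-1})m_i$. So the determinant of this step is
$$\prod_{i=1}^{N-1}\Theta'(F_i)\prod_{i=1}^N\frac{m_i}{\tilde m_i}\ge\frac1{\Theta'(0)}=\frac{1-e^{-a}}a .$$

The disturbance step is the identity if $j\in\{0,N\}$. Otherwise it changes only the coordinate $\tilde r_j$, to which it adds $b+aq\,\Theta^{-1}(\tilde F_j)$. We have $\partial\tilde F_j/\partial\tilde r_j=-\tilde F_j(1-\tilde F_j)$ and $a(1-\Theta)\le\Theta'$. Hence the determinant of this step is
$$1-aq\,\frac{\Theta(F_j)(1-\Theta(F_j))}{\Theta'(F_j)}\ge1-q=p .$$

*Model 1.* Put
$$u=1-\prod_{i\le j}(1-am_i),\qquad v=1-\prod_{i>j}(1-am_i).$$
We claim that
$$a\det S_j'=u+v-(2-p)uv .\tag{6}$$
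By continuity we may assume that no $am_i$ equals $1$.

In the variables $\log m_i$, the unnormalized update has derivative $A$, where
$$(Az)_i=z_i-a\sum_{k\le i}m_kz_k+aq\,\mathbf 1_{\{i>j\}}\sum_{k\le j}m_kz_k .$$
This matrix is triangular, and $\det A=(1-u)(1-v)$. The simplex has tangent space $m^\perp$ in these variables, and passing to $r$ is the quotient by the line spanned by $\mathbf 1=(1,\dots,1)$.

The matrix $A+(\mathbf 1-A\mathbf 1)m^{\mathsf T}$ agrees with $A$ on $m^\perp$ and fixes $\mathbf 1$. It therefore induces $S_j'$ on the quotient and has the same determinant. The matrix determinant lemma gives
$$\det S_j'=(\det A)\;m^{\mathsf T}A^{-1}\mathbf 1 .$$

Let $z=A^{-1}\mathbf 1$, $\sigma_-=a\sum_{k\le j}m_kz_k$ and $\sigma_+=a\sum_{k>j}m_kz_k$. A recursion of the form $z_i=c+a\sum_{k=s}^im_kz_k$ has solution $z_i=c\prod_{k=s}^i(1-am_k)^{-1}$. We apply this with $(s,c)=(1,1)$ for $i\le j$, and with $(s,c)=(j+1,1+p\sigma_-)$ for $i>j$. This gives
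$$\sigma_-=\frac u{1-u},\qquad\sigma_+=(1+p\sigma_-)\frac v{1-v}.$$
Since $a\det S_j'=(1-u)(1-v)(\sigma_-+\sigma_+)$, formula (6) follows.

Next, let $x_i\ge0$ have sum $x\le a<4$, and put $P=\prod_i(1-x_i)$. We show that
$$\tfrac15(1-a/4)\,x\le1-P\le x .\tag{7}$$
Let $\nu\le3$ be the number of $x_i$ that exceed $1$. If $\nu\ge1$, the arithmetic–geometric mean inequality gives $|P|\le(x/\nu-1)^\nu$.

- If $\nu=0$, then $1-x\le P\le e^{-x}$, and $1-e^{-x}\ge x/(1+x)\ge x/5$.
- If $\nu=1$ or $3$, then $1-x\le P\le0$, so $x/4\le1\le1-P\le x$.
- If $\nu=2$, then $0\le P\le(x/2-1)^2$, so $x(1-x/4)\le1-P\le1\le x$.

This proves (7). Consequently $u,v\ge0$ and $\frac15(1-a/4)a\le u+v\le a$. In particular $uv\le a(u+v)/4$, and (6) gives
$$a\det S_j'\ge(u+v)\Big(1-\frac{a(2-p)}4\Big)\ge a\delta.\qquad∎$$

The next lemma limits how well the latest disturbance can be inferred from the new state. It is a pathwise form of the relation between entropy and volume contraction found in [1, 11].

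**Lemma 5.3.** *Under the assumptions of Theorem 3.1, let $w(m,j)>0$ be bounded and measurable, with $\sum_jg_jw(m,j)\le1$ for every $m$. For almost every $m(0)$, almost surely,*
$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\log w(m(k+1),J_k)\le\log(1/\delta).$$

*Proof.* We work in the coordinates $r$. For measurable $h\ge0$, put
$$\mathcal Ph(r)=\sum_jg_j\,w(S_jr,j)\,h(S_jr).$$
By Lemma 5.2, a change of variables in each term gives
$$\int \mathcal Ph\,dr\le\delta^{-1}\int\sum_jg_jw(r,j)h(r)\,dr\le\delta^{-1}\int h\,dr .$$

Let $W_n=\prod_{k<n}w(r(k+1),J_k)$, so that $\mathcal P^nh(r)=\mathbb E_r[W_nh(r(n))]$. If $r(0)$ lies in the cube $Q_R=[-R,R]^{N-1}$, then $r(n)$ lies in $Q_{R+(a+b)n}$. Taking $h$ to be the indicator of the larger cube, we obtain
$$\int_{Q_R}\mathbb E_r[W_n]\,dr\le\delta^{-n}\big(2R+2(a+b)n\big)^{N-1}.$$
By Tonelli's theorem, $\sum_{n\ge1}\delta^nn^{-N-1}W_n$ is almost surely finite for almost every $r(0)\in Q_R$. Its terms are then bounded, which gives the assertion on $Q_R$. Finally let $R\to\infty$ through the integers. ∎

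**Proof of Theorem 3.1.**

*Step 1: a tree of blocks.* For a block $I=\{s,\dots,t\}$ of indices, put
$$E(I)=\{s,\dots,t-1\},\qquad g(I)=\sum_{j\in E(I)}g_j .$$
The disturbance of year $n$ separates two dates of $I$ exactly when $J_n\in E(I)$.

If $s<t$, let $e$ be the least index with $g_s+\dots+g_e\ge g(I)/2$. Split $I$ into $I^-=\{s,\dots,e\}$ and $I^+=\{e+1,\dots,t\}$. Then $g(I^\pm)\le g(I)/2$. Start from the root $\{1,\dots,N\}$ and split until only singletons remain.

Let $\mathcal T$ be the family of non-singleton blocks obtained, and let $\mathcal T'$ be $\mathcal T$ without the root. A block of $\mathcal T$ at depth $l$ satisfies $g_{\min}\le g(I)\le2^{-l}$, so $\mathcal T$ has at most $D$ levels. For $I\in\mathcal T'$ with parent $\hat I$, put $\alpha_I=g(I)/g(\hat I)\le1/2$.

*Step 2: a statistic that locates the disturbance.* Let $R=\log D$. Let $\varphi$ equal $0$ on $(-\infty,-R-a]$, equal $1$ on $[R,\infty)$, and be affine in between. Write $\varphi_I(m)=\varphi(\rho_I(m))$, and define
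$$M(m,j)=\sum_{I\in\mathcal T'}\varphi_I(m)\Big(\mathbf 1_{\{j\in E(I)\}}-\alpha_I\mathbf 1_{\{j\in E(\hat I)\}}\Big).$$

Fix $m$ and let $J$ have law $(g_j)$. Reveal the events $\{J\in E(I)\}$ one depth at a time. Given what is revealed up to depth $l-1$, the sum of the terms of depth $l$ is a $[0,1]$-valued random variable minus its conditional mean. By Hoeffding's lemma, its conditional moment generating function is at most $e^{t^2/8}$. Therefore
$$|M|\le D,\qquad \mathbb E\,M(m,J)=0,\qquad\mathbb E\,e^{tM(m,J)}\le e^{Dt^2/8}.\tag{8}$$

Put $\Gamma=\log(1/\delta)$ and $t=\sqrt{8\Gamma/D}$. We apply Lemma 5.3 with $w=\exp(tM-Dt^2/8)$. For almost every $m(0)$, almost surely,
$$\big\langle M(m(n+1),J_n)\big\rangle\le\frac\Gamma t+\frac{Dt}8=\sqrt{\Gamma D/2}.\tag{9}$$

*Step 3: balance between competition and disturbance.* By Lemma 5.1, $\varphi_I(m(n+1))=\varphi_I(\tilde m(n))$ unless $J_n\in E(I)$. Hence
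$$M(m(n+1),J_n)=M(\tilde m(n),J_n)+\sum_{I\in\mathcal T'}(1-\alpha_I)\big[\varphi_I(m(n+1))-\varphi_I(\tilde m(n))\big].$$
The state $\tilde m(n)$ is determined by $m(0),J_0,\dots,J_{n-1}$. By (8), the terms $M(\tilde m(n),J_n)$ are bounded martingale differences, so their time average tends to $0$ almost surely.

In the time average of the sum we may replace $\varphi_I(m(n+1))$ by $\varphi_I(m(n))$, because the difference telescopes. The resulting brackets are nonnegative by Lemma 5.1, and $1-\alpha_I\ge1/2$. So (9) gives
$$\Big\langle\sum_{I\in\mathcal T'}\big[\varphi_I(m(n))-\varphi_I(\tilde m(n))\big]\Big\rangle\le\sqrt{2\Gamma D}.$$

If $|\rho_I(m)|\le R$, then $\rho_I(m)$ and $\rho_I(\tilde m)$ both lie in $[-R-a,R]$. By Lemma 5.1, the corresponding bracket is at least $\kappa\,m(I^+)/(2R+a)$. Thus the function
$$U(m)=\sum_{I\in\mathcal T'}m(I^+)\mathbf 1_{\{|\rho_I(m)|\le R\}}$$
satisfies
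$$\langle U(m(n))\rangle\le\kappa^{-1}(2R+a)\sqrt{2\Gamma D}.\tag{10}$$

*Step 4: entropy.* Let $h$ be the binary entropy function and let $\theta_I=1/(1+e^{|\rho_I|})\le 1/2$. The chain rule gives $H(m)=\sum_{I\in\mathcal T}m(I)h(\theta_I)$. Moreover,
$$h(\theta_I)=\theta_I|\rho_I|-\log(1-\theta_I)\le\theta_I(|\rho_I|+2).$$
If $|\rho_I|\le R$, then $m(I)h(\theta_I)\le(R+2)m(I^+)$, because $m(I)\theta_I$ is the smaller of $m(I^-)$ and $m(I^+)$. If $|\rho_I|>R$, then $h(\theta_I)\le(R+2)e^{-R}=(R+2)/D$.

The root contributes at most $\log2$, and $\sum_{I\in\mathcal T}m(I)\le D$. Therefore
$$H(m)\le\log2+(R+2)\big(U(m)+1\big).$$
Since $R=\log D$ and $D\ge2$, the theorem follows from (10). ∎

**Proof of Corollary 3.2.** The dates with $m_i<e^{-t}$ have total mass at most $H(m)/t$. Take $t=(\log N)^{2/3}$ and use $D=O(\log N)$. ∎

**Proof of Theorem 3.3.** We work on the event that $(X_n)$ visits every cell of every level $l$ with limiting frequency $2^{-l}$. This event has probability one.

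Put $\kappa_1=\min(1,\kappa/4)$ and $\varepsilon=\kappa_1\eta/48$. Each cell $I$ splits into two cells $I^-,I^+$ of the next level. If exactly one of them has zero mass, then $\rho_I=\pm\infty$, and $T_x$ does not change this value.

Call $I$ *balanced* if $\mu(I)>0$ and $|\rho_I(\mu)|\le\varepsilon$. Each half of a balanced cell carries between $1/4$ and $3/4$ of its mass. Define
$$\beta_I(\mu)=\mu(I)\mathbf 1_{\{I\text{ balanced},\ \mu(I)\le\varepsilon\}},\qquad \beta(\mu)=\sum_{l<j}\ \sum_{I\text{ of level }l}\beta_I(\mu).$$

*Step 1: small balanced cells carry little mass.* In this proof let $\varphi(\rho)=\max(-2\varepsilon,\min(\rho,\varepsilon))$. By Lemma 5.1, competition never increases $\varphi(\rho_I)$. If $\beta_I(\mu)>0$, it lowers $\varphi(\rho_I)$ by at least $\min(\varepsilon,\kappa\mu(I)/4)\ge\kappa_1\mu(I)$. So, whenever $\mu(I)>0$,
$$\varphi(\rho_I(T_x\mu))-\varphi(\rho_I(\mu))\le-\kappa_1\beta_I(\mu)+3\varepsilon\mathbf 1_{\{x\in I\}} .\tag{11}$$

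To handle the errors in (3), we cut off nearly empty cells. Put
$$L=(1+2a+2b)2^j/\varepsilon,\qquad \chi(t)=(1+L^{-1}\log t)^+,\qquad \Phi_I(\mu)=\chi(\mu(I))\,\varphi(\rho_I(\mu)),$$
with $\Phi_I(\mu)=0$ if $\mu(I)=0$. The map $T_x$ changes $\log\mu(I)$ by at most $a+b$. Also $|\varphi|\le2$, and $t\chi(t)\ge t-1/L$ for $t\in(0,1]$. Hence (11) gives
$$\Phi_I(T_x\mu)-\Phi_I(\mu)\le-\kappa_1\beta_I(\mu)+3\varepsilon\mathbf 1_{\{x\in I\}}+\varepsilon2^{-j}.$$

Now $\Phi_I$ is a continuous function of $(\mu(I^-),\mu(I^+))$ on a compact triangle, and it is the same function for every $I$. So there is $C_j>0$ such that
$$|\Phi_I(\mu)-\Phi_I(\nu)|\le\varepsilon2^{-j}+C_j\,d(\mu,\nu).$$
Take $u_j=\varepsilon2^{-j}/C_j$. Averaging the increments of the bounded sequence $\Phi_I(\mu_n)$ gives $\kappa_1\langle\beta_I(\mu_n)\rangle\le6\varepsilon2^{-l}$ for every cell of level $l<j$. Summing over these cells,
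$$\langle\beta(\mu_n)\rangle\le6\varepsilon j/\kappa_1=\eta j/8.\tag{12}$$

*Step 2: unbalanced cells force concentration.* Fix $\mu$ and draw a date from it. Let $I_l$ be its cell of level $l$, and let $V$ be the number of $l<j$ for which $I_l$ is not balanced.

At each balanced level the mass of the cell shrinks by a factor of at most $3/4$. So at most $1+\log_{4/3}(1/\varepsilon)$ of the $I_l$ are balanced with mass above $\varepsilon$. Choose $j_0$ so that this number is at most $j_0/4$. The expected number of the other balanced levels is $\beta(\mu)$. Markov's inequality gives
$$\mathbb P(V<j/2)\le4\beta(\mu)/j .$$

If $I_l$ divides its mass in proportions $t$ and $1-t$, then
$$\mathbb E\Big[\Big(\frac{2\mu(I_{l+1})}{\mu(I_l)}\Big)^{-1/2}\,\Big|\,I_l\Big]=\frac{\sqrt t+\sqrt{1-t}}{\sqrt2}\le1 .$$
For an unbalanced cell, this is at most its value at $t=1/(1+e^\varepsilon)$. Write that value as $4^{-c}$, which defines $c\in(0,1/4)$. Multiplying over the levels,
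$$\mathbb E\big[(N\mu(I_j))^{-1/2}\,4^{cV}\big]\le1 .$$
If $V\ge j/2$ and $\mu(I_j)\le N^{c-1}$, the variable in brackets is at least $N^{c/2}$. Therefore
$$\Sigma_{N,c}(\mu)\le4\beta(\mu)/j+N^{-c/2}.$$
Increase $j_0$ so that $2^{-cj_0/2}\le\eta/2$, and apply (12). ∎

**Proof of Corollary 3.5.** We may assume $\eta<1$. Apply Theorem 3.3 with $q\eta/2$ in place of $\eta$. By (2), the ESS gives mass at most $1/(a\lambda N)$ to every cell of level $j$ other than the first. The total mass of these cells tends to $1-\gamma>q$, and their endpoints are not atoms of the ESS. So, for a fixed large $N$, we have $\Sigma_{N,c}\ge q/2$ on a weak neighbourhood of the ESS. Markov's inequality for the time average completes the proof. ∎

**Proof of Theorem 3.6.** The expected logarithm of the fitness of $y_i$ is
$$L_i(m)=-b-aF_i+\sum_{j=0}^{i-1}g_j(b+aqF_j).$$
It is affine in $m$, so $L(m)=Bm$ on the closed simplex for some matrix $B$.

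Let $h$ have zero sum and partial sums $U_i$. Then $\sum_ih_iU_i=\frac12\sum_ih_i^2$ and $\sum_{i>j}h_i=-U_j$. Consequently
$$h\cdot Bh=-\frac a2\sum_ih_i^2-aq\sum_{j=1}^{N-1}g_jU_j^2<0\qquad\text{if }h\ne0.\tag{13}$$

Call $m$ an *equilibrium* if it is supported on the maximizers of $i\mapsto L_i(m)$. Two equilibria $m,m'$ satisfy $(m-m')\cdot B(m-m')\ge0$, so by (13) there is at most one. Moreover,
$$L_{i+1}(m)-L_i(m)=g_i(b+aqF_i)-am_{i+1}.$$
For the vector $m^*$ in (4), this difference is zero when $F_i^*>0$ and nonnegative when $F_i^*=0$. Hence $m^*$ is the equilibrium, and $\max_iL_i(m^*)=L_N(m^*)=\Lambda$.

Let $A(t)=\int_0^tm(\lfloor s\rfloor)\,ds$. The strong law for bounded martingale differences gives, almost surely and for every $i$,
$$\log m_i(n)+\sum_{k<n}\log Z_k=(BA(n))_i+o(n).\tag{14}$$
Fix an outcome for which (14) holds. We now pass to best-response dynamics as in [6], and use the Lyapunov function of [5].

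The functions $t\mapsto A(nt)/n$ on $[0,1]$ are uniformly Lipschitz. Let $z$ be any subsequential uniform limit. Then $z(t)/t$ is a probability vector for $t>0$, and so is $\dot z(t)$ for almost every $t$.

Suppose that $(Bz(t))_i<\max_l(Bz(t))_l$. By (14), $m_i(\lfloor ns\rfloor)\to0$ along the subsequence, uniformly for $s$ near $t$. So $z_i$ is constant near $t$. It follows that $\dot z(t)$ is supported on the maximizers of $Bz(t)$ for almost every $t$.

Wherever $z$ and $\max_l(Bz)_l$ are both differentiable, the derivative of the maximum equals $(B\dot z)_i$ for every maximizer $i$. It therefore equals $\dot z\cdot B\dot z$ almost everywhere. Consider
$$W(t)=\max_l(Bz(t))_l-\frac{z(t)\cdot Bz(t)}t .$$
This function is nonnegative and locally Lipschitz on $(0,1]$, and it tends to $0$ as $t\to0$. By (13),
$$\dot W=(\dot z-z/t)\cdot B(\dot z-z/t)\le0\qquad\text{almost everywhere}.$$
So $W(1)=0$, which says that $z(1)$ is an equilibrium. Thus $z(1)=m^*$ for every subsequential limit, and $A(n)/n\to m^*$.

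Finally, $\max_i\log m_i(n)\in[-\log N,0]$. Taking the maximum over $i$ in (14) gives (5). ∎

**Proof of Proposition 3.7.** Uniformly in $i$,
$$\sum_{j=i}^{N-1}\log(1+qg_j)=q\big(1-G(y_i)\big)+O\big(\max_jg_j\big).$$
Together with (4), this gives the limit $F^*$. The sum in (5) is then a Riemann sum up to a vanishing error, so
$$\Lambda\to-a+q\int_0^1\big[(a+\tau)e^{-qs}-\tau\big]^+ds>-a .$$
The integrand is positive exactly when $s<q^{-1}\log(1+a/\tau)$. This bound exceeds $1$ if and only if $a>a^*(p)$, which is also the condition $F^*(0)>0$. Integrating in the two cases gives the formula for $\lambda^*$.

Where $F^*>0$, we have $a\,dF^*/dG=b+aqF^*$, so $F^*$ is a strictly convex function of $G$. The function $u\mapsto e^{-pu}-pe^{-u}$ is strictly decreasing on $[0,\infty)$. By (2), the distribution function of the ESS is therefore a strictly concave function of $G$ after $x_c$. The two laws cannot coincide.

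As $p$ increases from $0$ to $1$, the quantity $\tau=\sum_{n\ge1}q^{n-1}/n$ decreases strictly from $\infty$ to $1$. Hence $a^*(p)$ decreases strictly from $\infty$ to $0$. The function $\tau\mapsto\tau\log(1+a/\tau)$ increases strictly, with limit $a$ at infinity. This gives the monotonicity of $\lambda^*$ and its limit as $p\to0$. The limit as $p\to1$ follows from the second formula for $\lambda^*$. ∎
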